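\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}

\newcommand{\irg}[2]{[#1\!:\!#2]}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\T}{^\mathsf{T}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\e}{\mathbf e}
\newcommand{\s}{\mathbf s}
\newcommand{\av}{\mathbf a}
\newcommand{\bv}{\mathbf b}
\newcommand{\cv}{\mathbf c}
\newcommand{\uv}{\mathbf u}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\Ab}{\mathsf A}
\newcommand{\Bb}{\mathsf B}
\newcommand{\Mb}{\mathsf M}
\newcommand{\Xb}{\mathsf X}
\newcommand{\Yb}{\mathsf Y}
\newcommand{\CC}{\mathcal C}
\newcommand{\GG}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\Sym}{\mathcal S}
\newcommand{\UU}{\mathcal U}
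\newcommand{\XX}{\mathcal X}
\newcommand{\Sh}{\CC_{\mathrm{Sh}}}
\newcommand{\Mc}{\CC_{\mathrm{Mc}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{rem}{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}
\title{How tight can a concave tent be?\\ A sharp logarithmic law for semidefinite tents\\ of convex quadratic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A concave tent of a function on $\{0,1\}^n$ is a concave function on the unit cube with the same values at the vertices. Gabl obtained such tents from conic outer approximations of a lifted convex hull, and showed that the exact hull yields the concave envelope. We determine, up to constant factors, how close semidefinite approximations can come to this envelope when the objective is a convex quadratic. Our measure is the worst ratio, over all points of the cube, between the overestimation error of the tent and that of the envelope. For the basic semidefinite tent the ratio is exactly $n$. The McCormick inequalities reduce it to $O(\log n)$, and in fact to the logarithm of the rank of the objective. This is a version of Nesterov's $\pi/2$ theorem with prescribed marginals. In contrast to that theorem, the logarithm cannot be removed: every semidefinite outer approximation of polynomial size has ratio $\Omega(\log n)$, without any complexity assumption. We also determine the trade-off along the moment hierarchy, whose degree-$d$ tent has ratio $\Theta(\log(n/d))$ for $4\le d\le n/\mathrm{polylog}(n)$. For robust linear objectives with box uncertainty, every such approximation of polynomial size loses a power of $n$.
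\end{abstract}
{\bf Keywords:} Concave Envelopes, Semidefinite Optimization, Extended Formulations, Global Optimization

\section{Introduction}
We study concave overestimators for the problem
\begin{align}\label{eqn:Problem}
\min_{\x\in\R^n}\left\{f(\x)\coloneqq\x\T\Ab\x+2\av\T\x\colon \x\in\XX\right\},\qquad \XX\subseteq\{0,1\}^n,
\end{align}
where $\Ab$ is positive semidefinite. If $g$ is concave on $[0,1]^n$ and equals $f$ at the vertices, then minimizing $g$ over $\conv(\XX)$ gives the optimal value of \eqref{eqn:Problem}. Functions of this kind go back to Crama \cite{crama} and to Tawarmalani and Sahinidis \cite{ts}. Gabl \cite{gabl} calls them \textit{concave tents} and constructs them by conic optimization. For a quadratic objective over the cube, his construction reads
\begin{align}\label{eqn:Tent}
g_{\CC}(\x)\coloneqq 2\av\T\x+\sup_{\Xb}\left\{\Ab\bullet\Xb\colon(\x,\Xb)\in\CC\right\},\qquad
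\CC\supseteq\GG\coloneqq\conv\left\{(\x,\x\x\T)\colon\x\in\{0,1\}^n\right\}.
\end{align}
He shows that the intractable choice $\CC=\GG$ gives the concave envelope $\hat f$, and that even his weakest choice of $\CC$ is at least as good as the classical tents obtained by adding a concave quadratic penalty. Between these extremes one has to trade quality against effort. The purpose of this text is to quantify that trade-off.

At the center of the cube the answer is known. There, Nesterov's theorem \cite{nesterov} says that the error $g_\CC-f$ of the basic semidefinite tent is at most $\pi/2$ times the unavoidable error $\hat f-f$. A tent, however, is evaluated at solutions of relaxations, whose coordinates may lie at very different distances from $\{0,1\}$. To bound the envelope from below at such a point one needs a distribution on the vertices with exactly that mean, which the usual analysis of semidefinite relaxations does not provide.

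Pointwise guarantees have mainly been studied for linear relaxations. Luedtke, Namazifar and Linderoth \cite{lnl} compared the McCormick relaxation \cite{mccormick} of a bilinear function with the convex hull of its graph, and Boland et al.\ \cite{boland} showed that the worst ratio is $\Theta(\sqrt n)$. For the combination of semidefinite and McCormick constraints there are dominance and exactness results \cite{anstreicher,ab}, and recent work on when it is strictly stronger or fails to be exact \cite{watanabe,zw}. To our knowledge, its pointwise ratio for convex quadratics has not been determined, and no unbounded lower bound was known for general semidefinite descriptions.

The closest work in terms of technique concerns quotients of quadratic forms. Bilu and Linial \cite{bl} compare the spectral norm with its analogue over binary vectors, at a logarithmic loss. Bhaskara et al.\ \cite{bcmv} maximize the Rayleigh quotient over $\{-1,0,1\}^n$. They obtain an $O(\log^2 n)$ approximation for positive semidefinite matrices and, for indefinite ones, a polynomial integrality gap for a relaxation with McCormick-type constraints. Both papers group coordinates by order of magnitude, and so does our upper bound. Our lower bound builds on the moment constructions of Grigoriev \cite{grigoriev} and Schoenebeck \cite{schoenebeck}, on their use with linear codes in \cite{tulsiani,dks}, and on the lifting theorem of Lee, Raghavendra and Steurer \cite{lrs}. Its new ingredient is to superimpose random Hadamard constraints of all dyadic lengths. A relaxation then collects a contribution from every length at once, while a random walk estimate shows that binary points cannot.

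\section{Contribution}
Let $\rho(\CC)$ be the smallest number such that $g_\CC-f\le\rho(\CC)\,(\hat f-f)$ on $[0,1]^n$ for all convex quadratics $f$. We prove the following.
\begin{itemize}
\item The basic semidefinite tent has ratio exactly $n$ (Proposition \ref{prop:Shor}). With the McCormick inequalities, the ratio for objectives of rank $r$ is at most $2\pi(7+4\log r)$, whatever the number of variables (Theorem \ref{thm:Upper}).
\item This is optimal up to a constant factor among all semidefinite descriptions of polynomial size. If $\CC$ has a semidefinite lift of size $n^k$, then $\rho(\CC)=\Omega(k^{-1}\log n)$ for large $n$ (Theorem \ref{thm:Lifts}).
\item The tent from the moment relaxation of degree $d$ has ratio $\Theta(\log(n/d))$ for $4\le d\le n/\log^{28}n$ (Theorems \ref{thm:MomentUpper} and \ref{thm:Moment}). Thus degree $n^{0.99}$ improves on degree $4$ only by a constant factor.
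\item For robust linear objectives with box uncertainty, which also belong to the class treated in \cite{gabl}, lifts of size $n^k$ lose a factor $n^{\Omega(1/k)}$ (Theorem \ref{thm:Robust}).
\end{itemize}
The lower bounds are unconditional. They concern sets $\CC$ that are chosen independently of the coefficients of the objective, as the outer approximations in \cite{gabl} are. We have not optimized constants.

\subsection{Notation}
We write matrices in sans-serif and vectors in boldface, with $\e$ the all-ones vector and $\e_i$ the unit vectors. The positive semidefinite cone is $\Sym^n_+$, the associated order is $\preceq$, and $\bullet$ is the trace inner product. We put $\irg1n\coloneqq\{1,\dots,n\}$ and $t^+\coloneqq\max\{t,0\}$. The norm $\|\cdot\|$ is Euclidean and $\log$ has base two. The degree of a function on $\{0,1\}^n$ or $\{-1,1\}^n$ is that of its multilinear representation. We use Chernoff's bound in the following form: if independent random variables take values in $[0,K]$ and their sum has mean at most $\mu$, then the sum exceeds $2\mu$ with probability at most $e^{-\mu/(3K)}$.

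\section{Definitions and implication for rounding}
We begin with the sets that we will compare. The Shor relaxation and its strengthening by the McCormick inequalities are
\begin{align*}
\Sh&\coloneqq\left\{(\x,\Xb)\colon\Xb-\x\x\T\in\Sym^n_+,\ \diag(\Xb)=\x\right\},\\
\Mc&\coloneqq\left\{(\x,\Xb)\in\Sh\colon(x_i+x_j-1)^+\le X_{ij}\le\min\{x_i,x_j\},\ i,j\in\irg1n\right\}.
\end{align*}
For even $d\ge2$, a \textit{pseudo-expectation of degree $d$} is a linear functional $\pE$ on the functions of $\bxi\in\{0,1\}^n$ of degree at most $d$, with $\pE1=1$ and $\pE p^2\ge0$ whenever $\deg p\le d/2$. The moment relaxation \cite{lasserre} of degree $d$ is the set $\LL_d$ of all pairs $(\pE\bxi,\pE\bxi\bxi\T)$. We will often use the following observation:
\begin{align}\label{eqn:Local}
\text{a nonnegative function of $j$ binary variables is the square of a function of degree at most $j$.}
\end{align}
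In particular, $\LL_d\subseteq\Mc$ for $d\ge4$.

\begin{defn}
A convex set $\CC$ is \textit{admissible} if $\GG\subseteq\CC\subseteq\Sh$. A convex set has a \textit{lift of size $s$} if it is a linear image of the intersection of $\Sym^s_+$ with an affine subspace.
\end{defn}

Descriptions by polynomially many linear, second-order cone and semidefinite constraints of polynomial size give lifts of polynomial size. For admissible $\CC$ the function $g_\CC$ is a concave tent, because at a binary point $\Xb-\x\x\T$ is positive semidefinite with zero diagonal. The two errors in the definition of $\rho(\CC)$ are
\begin{align}\label{eqn:Errors}
g_\CC(\x)-f(\x)=\sup_{\Xb\colon(\x,\Xb)\in\CC}\Ab\bullet(\Xb-\x\x\T),\qquad
V(\x)\coloneqq\hat f(\x)-f(\x)=\max_{\E\bxi=\x}\Ab\bullet\Cov(\bxi),
\end{align}
where the maximum is over random vectors $\bxi\in\{0,1\}^n$. The sets $\GG,\Sh,\Mc,\LL_d$ are invariant under the substitution $\xi_i\mapsto1-\xi_i$, so in upper bounds we may assume $\x\in[0,1/2]^n$.

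The error of the tent controls the rounding step proposed in \cite{gabl}. Let $\x\in\conv(\XX)$, let $\y$ be an $\varepsilon$-supergradient of $g_\CC$ at $\x$, and let $\bar\x$ minimize $\y\T\bar\x$ over $\XX$. Then
\[
f(\bar\x)=g_\CC(\bar\x)\le g_\CC(\x)+\y\T(\bar\x-\x)+\varepsilon\le f(\x)+\rho(\CC)V(\x)+\varepsilon .
\]
The basic tent shows that the center of the cube is far from being the worst point.

\begin{prop}\label{prop:Shor}
We have $\rho(\Sh)=n$, and the supremum is approached by objectives of rank one.
\end{prop}
\begin{proof}
A matrix in $\Sym^n_+$ is dominated by $n$ times its diagonal part. The diagonal part of $\Xb-\x\x\T$ is the covariance matrix of independent binary variables with mean $\x$. Hence $\rho(\Sh)\le n$.

Conversely, let $x_i=\varepsilon^i$, $s_i=\sqrt{x_i(1-x_i)}$ and $A_{ij}=1/(s_is_j)$. The choice $\Xb=\x\x\T+\s\s\T$ gives the error $n^2$. Every binary random vector with mean $\x$ has $|\Cov(\xi_i,\xi_j)|\le\min\{x_i,x_j\}=O(\sqrt\varepsilon)s_is_j$ for $i\ne j$. So $V(\x)\to n$ as $\varepsilon\to0$.
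\end{proof}

\section{Concave tents from the McCormick inequalities}
In this section and the next we write $\Ab=\Bb\T\Bb$, where $\Bb$ has columns $\bv_1,\dots,\bv_n\in\R^r$ and $r\ge1$ is the rank of $\Ab$. For $I\subseteq\irg1n$ define
\[
\gamma(I)\coloneqq\max_{\s\in\{-1,1\}^I}\Big\|\sum_{i\in I}s_i\bv_i\Big\|^2 .
\]

\begin{lem}[Nesterov \cite{nesterov}]\label{lem:Nesterov}
If $\Mb\in\Sym^n_+$ and $M_{ii}\le\delta$ for all $i\in I$, then $\sum_{i,j\in I}A_{ij}M_{ij}\le\frac\pi2\,\delta\,\gamma(I)$.
\end{lem}

The usual statement has $M_{ii}=\delta$, but raising the diagonal can only increase the left-hand side. We will apply the lemma to coordinates of comparable size. The McCormick inequalities then ensure that coordinates of very different size hardly interact.

\begin{thm}\label{thm:Upper}
For every convex quadratic $f$ whose matrix has rank $r\geq 1$ and every $\x\in[0,1]^n$,
\[
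g_{\Mc}(\x)-f(\x)\le2\pi(7+4\log r)\,\big(\hat f(\x)-f(\x)\big).
\]
\end{thm}
\begin{proof}
Assume $\x\in[0,1/2]^n$. For $l\ge1$ put $I_l\coloneqq\{i\colon2^{-l-1}<x_i\le2^{-l}\}$ and $v_l\coloneqq2^{-l}\gamma(I_l)$.

We first bound the envelope from below. Draw a level $l\ge1$ with probability $2^{-l}$, and an independent uniform sign $\sigma$. On $I_l$ set $\xi_i=(1+\sigma s_i)/2$, where $\s$ attains $\gamma(I_l)$. For $i\in I_{l'}$ with $l'\ne l$, set $\xi_i=1$ independently with probability $(x_i-2^{-l'-1})/(1-2^{-l'})\in[0,1]$. If $x_i=0$, set $\xi_i=0$. Then $\E\bxi=\x$. Conditionally on everything except $\sigma$, the total variance of $\Bb\bxi$ is $\gamma(I_l)/4$. The variance is at least the expected conditional variance, so
\begin{align}\label{eqn:LowerV}
V(\x)\ge\frac14\sum_lv_l .
\end{align}

Now let $(\x,\Xb)\in\Mc$ and $\Mb\coloneqq\Xb-\x\x\T$. Then $\Mb\in\Sym^n_+$ and $|M_{ij}|\le\min\{x_i,x_j\}$. Put $\tau_{ll'}\coloneqq\sum_{i\in I_l,j\in I_{l'}}A_{ij}M_{ij}$. By the Schur product theorem, $(\tau_{ll'})$ is positive semidefinite. So Lemma \ref{lem:Nesterov} gives
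\begin{align}\label{eqn:Near}
\tau_{ll'}\le\sqrt{\tau_{ll}\tau_{l'l'}}\le\frac\pi2\sqrt{v_lv_{l'}} .
\end{align}
For distant levels we need a second estimate. With $\z$ a standard Gaussian vector in $\R^r$,
\[
\sqrt{2/\pi}\sum_{i\in I_l}\|\bv_i\|=\E\sum_{i\in I_l}|\bv_i\T\z|\le\sqrt{\gamma(I_l)}\;\E\|\z\|\le\sqrt{r\,\gamma(I_l)} .
\]
Since $|A_{ij}|\le\|\bv_i\|\|\bv_j\|$, the entrywise bound on $\Mb$ yields
\begin{align}\label{eqn:Far}
\tau_{ll'}\le2^{-\max\{l,l'\}}\,\frac\pi2\,r\sqrt{\gamma(I_l)\gamma(I_{l'})}=\frac\pi2\,r\,2^{-|l-l'|/2}\sqrt{v_lv_{l'}} .
\end{align}
We combine \eqref{eqn:Near} and \eqref{eqn:Far}, use $\sqrt{v_lv_{l'}}\le(v_l+v_{l'})/2$, and compare the sum with an integral:
\[
\Ab\bullet\Mb\le\frac\pi2\sum_{j\in\mathbb Z}\min\{1,r2^{-|j|/2}\}\sum_lv_l\le\frac\pi2\Big(1+4\log r+\frac4{\ln2}\Big)\sum_lv_l .
\]
Together with \eqref{eqn:Errors} and \eqref{eqn:LowerV} this proves the claim.
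\end{proof}

The theorem has a dual form that makes no reference to an objective.

\begin{cor}
For every $(\x,\Xb)\in\Mc$ there is a random vector $\bxi\in\{0,1\}^n$ with $\E\bxi=\x$ and $\Xb-\x\x\T\preceq2\pi(7+4\log n)\Cov(\bxi)$.
\end{cor}
\begin{proof}
The covariance matrices of such vectors form a compact convex set $\mathcal K$. If $\Xb-\x\x\T$ were outside the closed convex set $2\pi(7+4\log n)\mathcal K-\Sym^n_+$, a strictly separating matrix $\Ab$ would be positive semidefinite and would contradict Theorem \ref{thm:Upper}.
\end{proof}

\section{Concave tents from higher moments}
We now ask what is gained from relaxations of high degree. The argument starts from an affine overestimator
\begin{align}\label{eqn:Affine}
\|\Bb\bxi\|^2\le t+\w\T\bxi\quad\text{for all }\bxi\in\{0,1\}^n,\qquad t\ge0,\ \w\in\R^n_+ .
\end{align}
For $J\subseteq\irg1n$, let $\bxi^J$ be $\bxi$ with the coordinates outside $J$ set to zero.

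\begin{lem}\label{lem:Dual}
For every $\x\in[0,1/2]^n$ there are $t,\w$ that satisfy \eqref{eqn:Affine} and $t+\w\T\x\le8V(\x)$.
\end{lem}
\begin{proof}
By linear programming duality, the minimum of $t+\w\T\x$ equals the maximum of $\E\|\Bb\bxi\|^2$ over binary random vectors with $\y\coloneqq\E\bxi\le\x$. Take a maximizer. Define $\bxi'$ to be $\bxi$ with probability $1/4$, zero with probability $1/4$, and otherwise a binary vector with mean $2\x-\y/2\in[0,1]^n$. Then $\E\bxi'=\x$. Given $\bxi$ and that one of the first two cases occurs, $\Bb\bxi'$ has variance $\|\Bb\bxi\|^2/4$. Hence $V(\x)\ge\E\|\Bb\bxi\|^2/8$.
\end{proof}

\begin{lem}\label{lem:Light}
Assume \eqref{eqn:Affine}, and let $J\subseteq\irg1n$ and $0<\theta\le1$. Let $\pE$ have degree $d$, and let $P$ be a sum of squares of functions of degree at most $d/2-1$. Then
\[
\pE\big[P\,\|\Bb\bxi^J\|^2\big]\le4\pi\log(2/\theta)\;\pE\Big[P\Big(t+\w\T\bxi^J+\theta\sum_{i\in J}w_i\Big)\Big].
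\]
\end{lem}
\begin{proof}
The matrix $\Yb\coloneqq\pE[P\bxi\bxi\T]$ is positive semidefinite, and its diagonal entries $y_i=\pE[P\xi_i]$ lie in $[0,\pE P]$. If $\pE P=0$ both sides vanish, so we may scale to $\pE P=1$. Split $J$ into the sets $I_l\coloneqq\{i\in J\colon2^{-l-1}<\max\{y_i,\theta\}\le2^{-l}\}$, $l\ge0$. At most $\log(2/\theta)$ of them are nonempty. A sign vector is the difference of two binary vectors with disjoint supports, so \eqref{eqn:Affine} gives $\gamma(I_l)\le4t+2\sum_{i\in I_l}w_i$. Arguing as in \eqref{eqn:Near} and applying the Cauchy--Schwarz inequality,
\[
\sum_{i,j\in J}A_{ij}Y_{ij}\le\frac\pi2\log(2/\theta)\sum_l2^{-l}\gamma(I_l)\le\frac\pi2\log(2/\theta)\Big(8t+4\sum_{i\in J}w_i(y_i+\theta)\Big).\qedhere
\]
\end{proof}

The lemma is efficient once the heaviest nonzero coordinates of $\bxi$ have been removed, and a moment relaxation can treat a limited number of coordinates exactly. This resembles the treatment of knapsack problems in \cite{kmn}. Here, however, locating the heaviest nonzero coordinates exactly would take degree $n$. We locate them approximately by the Chebyshev approximation of the OR function \cite{ns}, in the spirit of the search-based certificates of \cite{klw}.

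\begin{thm}\label{thm:MomentUpper}
There is an absolute constant $C$ such that $\rho(\LL_d)\le C\log\big(\frac{n\log n}{d}\big)$ for all even $d$ with $4\le d\le n$.
\end{thm}
\begin{proof}
Put $G\coloneqq\lceil(24n\ln n/d)^2\rceil$. If $G>d/4$, then $(n\log n/d)^3=\Omega(n)$ and Theorem \ref{thm:Upper} gives the claim. So assume $G\le d/4$, and put
\[
\nu\coloneqq\lfloor d/(4G)\rfloor\geq 1,\qquad p\coloneqq\lceil n/G\rceil,\qquad\kappa\coloneqq\lceil\sqrt G\ln n\rceil .
\]
Then $\nu G\le d/4$ and $p(\kappa+1)\le6n\ln n/\sqrt G\le d/4$. Let $\pE$ have degree $d$ and mean $\x\in[0,1/2]^n$, and take $t,\w$ from Lemma \ref{lem:Dual}. Number the variables so that $w_1\ge\dots\ge w_n$, and cut them into consecutive groups $\Gamma_1,\dots,\Gamma_p$ of size at most $G$.

We first build a partition of unity. With $T_\kappa$ the Chebyshev polynomial, let
\[
q(s)\coloneqq T_\kappa\Big(\frac{G+1-2s}{G-1}\Big)\Big/\,T_\kappa\Big(\frac{G+1}{G-1}\Big).
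\]
The denominator is at least $\frac12\big(\frac{\sqrt G+1}{\sqrt G-1}\big)^\kappa\ge\frac12e^{2\kappa/\sqrt G}\ge n$. Hence $q(0)=1$, $q^2\le1$ on $[0,G]$, and $q^2\le1/n$ on $[1,G]$. By the Markov--Luk\'acs theorem \cite[Theorem 1.21.1]{szego}, $1-q(s)^2=q_0(s)^2+s(G-s)q_1(s)^2$ with $\deg q_0\le\kappa$ and $\deg q_1\le\kappa-1$. Put $s_j\coloneqq\sum_{i\in\Gamma_j}\xi_i$. On binary points, $s_j$ and $G-s_j$ are sums of squares of affine functions. Therefore $E_j\coloneqq q(s_j)^2$ and $F_j\coloneqq1-E_j$ are sums of squares of functions of degree at most $\kappa+1$. The functions
\[
P_S\coloneqq\prod_{j\in S}F_j\prod_{j\notin S}E_j,\qquad S\subseteq\irg1p,
\]
add up to one, and each is a sum of squares of functions of degree at most $d/4$. One may think of $S$ as the set of groups reported to be nonzero.

Given $S$, let $H$ be the union of the first $\min\{\nu,|S|\}$ groups in $S$, let $J$ be the union of the other groups in $S$, and let $K$ be the union of the groups outside $S$. The inequality
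\begin{align}\label{eqn:Three}
\|\Bb\bxi\|^2\le3\|\Bb\bxi^H\|^2+3\|\Bb\bxi^J\|^2+3n\sum_{i\in K}\|\bv_i\|^2\xi_i
\end{align}
holds with a slack that is a sum of squares of linear functions. So we may multiply it by $P_S$ and apply $\pE$. We treat the three terms in turn.

Since $|H|\le d/4$, \eqref{eqn:Affine} and \eqref{eqn:Local} give $\pE[P_S\|\Bb\bxi^H\|^2]\le\pE[P_S(t+\w\T\bxi^H)]\le\pE[P_S(t+\w\T\bxi)]$.

For the second term suppose $J\ne\emptyset$, so that $H$ consists of $\nu$ groups, and let $\omega\coloneqq\max_{i\in J}w_i$. For $\Gamma_j\subseteq H$ the function $F_j\cdot(\w\T\bxi^{\Gamma_j}-\omega)$ is nonnegative, because $F_j$ vanishes when $s_j=0$ and all weights in $\Gamma_j$ are at least $\omega$. It depends on at most $G\le d/4$ variables. Multiplying by the other factors of $P_S$, using \eqref{eqn:Local} and summing over these $j$, we get $\nu\omega\,\pE P_S\le\pE[P_S\,\w\T\bxi^H]$. For $\theta\coloneqq\nu/n$ we have $\theta\sum_{i\in J}w_i\le\nu\omega$. So Lemma \ref{lem:Light} yields
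\[
\pE[P_S\|\Bb\bxi^J\|^2]\le4\pi\log(2n/\nu)\,\pE[P_S(t+\w\T\bxi)] .
\]

For the third term we sum over $S$ first. If $i\in\Gamma_j$, then $\sum_{S\not\ni j}\pE[P_S\xi_i]=\pE[E_j\xi_i]\le x_i/n$, by \eqref{eqn:Local} applied to $\xi_i(1/n-E_j)$. Moreover, independent rounding shows that $\sum_i\|\bv_i\|^2x_i\le2V(\x)$.

Summing \eqref{eqn:Three} over $S$ therefore gives
\[
\pE\|\Bb\bxi\|^2\le3\big(1+4\pi\log(2n/\nu)\big)\cdot8V(\x)+6V(\x).
\]
The left-hand side is at least $\Ab\bullet(\pE\bxi\bxi\T-\x\x\T)$, and $n/\nu\le8Gn/d=O((n\log n/d)^3)$. This completes the proof.
\end{proof}

\section{A family of hard objectives}\label{sec:Hard}
Our lower bounds rest on the following consequence of the definition of $\rho$. If $\CC$ is admissible and $\Ab\in\Sym^n_+$, then
\begin{align}\label{eqn:Principle}
\bxi\T\Ab\bxi\le\w\T\bxi\ \text{ on }\{0,1\}^n\qquad\Longrightarrow\qquad\Ab\bullet\Xb\le\rho(\CC)\,\w\T\x\ \text{ on }\CC .
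\end{align}
Indeed, $f(\x)=\x\T\Ab\x$ is nonnegative and $\rho(\CC)\ge1$, so $g_\CC\le\rho(\CC)\hat f$, while $\hat f(\x)\le\w\T\x$. In this section we construct a valid inequality of this type that a pseudo-expectation of high degree violates by a logarithmic factor.

\subsection{The construction}
Let $d\ge2$ be even, and let $Q=2^{L+1}$ be a power of two with $Q\ge\max\{256,2\ln d\}$. Put
\[
\Delta\coloneqq Q^5,\qquad N\coloneqq2dQ^{21},\qquad m\coloneqq N+2L\Delta N .
\]
These choices imply $4L+2\le Q$, $\ln(2N+1)\le Q$ and $d\le m\le dQ^{27}$.

For each of the $L$ lengths $R\in\{4,8,\dots,Q\}$ we create $\Delta N/R$ \textit{blocks}, each consisting of $R$ \textit{slots}. Every slot $i$ receives an address $\alpha(i)\in\irg1N$ and a sign $\sigma_i\in\{-1,1\}$, all uniformly and independently. Identify the slots of a block of length $R$ with $\mathbb F_2^{\log R}$, and consider the signed Hadamard code
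\[
\HH_R\coloneqq\left\{\pm\big((-1)^{\langle a,i\rangle}\big)_i\colon a\in\mathbb F_2^{\log R}\right\}\subseteq\{-1,1\}^R,\qquad|\HH_R|=2R .
\]
For every block $v$ of length $R$ and every $\cv\in\HH_R$ we introduce a binary variable $\xi_{v,\cv}$, with column and weight
\[
\bv_{v,\cv}\coloneqq\sum_{i\in v}c_i\sigma_i\e_{\alpha(i)}\in\R^N,\qquad w_{v,\cv}\coloneqq R .
\]
Each length contributes $2\Delta N$ variables. Let $\Bb$ be the matrix of all columns. We write $\Bb_Q$ and $\bxi_Q$ for the parts of $\Bb$ and $\bxi$ that belong to blocks of length $Q$. The number of \textit{repeats} in a set of slots is its size minus the number of distinct addresses in it.

\subsection{Valid inequalities}
The reason that binary points cannot profit from many lengths at once is the following estimate, a relative of the Hsu--Robbins theorem \cite{hr}. Its right-hand side does not depend on the number of terms.

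\begin{lem}\label{lem:Walk}
Let $W_R$ be a sum of $R$ independent copies of a symmetric random variable $Z$ with $\E Z^2=\eta<\infty$. Then $\sum_{R\in\{1,2,4,\dots\}}\E(|W_R|-R)^+\le13\eta$.
\end{lem}
\begin{proof}
The terms with $R<\eta$ are at most $\sqrt{\eta R}$ and add up to at most $3.5\eta$. For $R\ge\eta$, let $W_R'$ be the sum of those copies whose modulus is at most $R$. By symmetry, $\E(W_R')^4\le R\,\E[Z^4;|Z|\le R]+3R^2\eta^2$. Since $(|s|-R)^+\le s^4/R^3$, we obtain
\[
\E(|W_R|-R)^+\le\E\big[Z^4/R^2;|Z|\le R\big]+3\eta^2/R+\E\big[R|Z|;|Z|>R\big].
\]
Summed over the powers of two $R\ge\eta$, these three geometric series are at most $\frac43\eta$, $6\eta$ and $2\eta$.
\end{proof}

\begin{prop}\label{prop:Valid}
The addresses and signs can be chosen so that the following hold.
\begin{enumerate}
\item[a)] $\|\Bb\bxi\|^2\le216\Delta\,\w\T\bxi$ for all binary $\bxi$.
\item[b)] $\|\Bb_Q\bxi_Q\|_1\le Q^{-1/4}\big(Q\,\e\T\bxi_Q+\Delta N\big)$ for all binary $\bxi$.
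\item[c)] For $1\le j\le2dQ$, the slots of any $j$ blocks contain fewer than $3j/2$ repeats.
\end{enumerate}
\end{prop}
\begin{proof}
We start with a). Every address is used by $L\Delta$ slots in expectation. So, except with probability $Ne^{-L\Delta/3}<1/10$, none is used by more than $2L\Delta$ slots.

Fix $\z'\in\mathbb Z^N$ with $\|\z'\|_\infty\le Q^2$ and $\|\z'\|^2=s\ge1$. The variables $Y_v\coloneqq\sum_{\cv}(\bv_{v,\cv}\T\z'-w_{v,\cv})^+$ are independent and lie in $[0,2Q^4]$. For a block of length $R$, each $\bv_{v,\cv}\T\z'$ is distributed as $W_R$ in Lemma \ref{lem:Walk}, with a common $Z$ and $\eta=s/N$. By symmetry,
\[
\E\sum_vY_v=\Delta N\sum_R\E(|W_R|-R)^+\le13\Delta s .
\]
Hence $\sum_vY_v>26\Delta s$ has probability at most $e^{-13Qs/6}\le(2N+1)^{-2s}$. Each such $\z'$ is a sum of $s$ vectors from $\{\mathbf 0,\pm\e_1,\dots,\pm\e_N\}$, so there are at most $(2N+1)^s$ of them. Thus, except with probability $1/(2N)$, we have $\sum_vY_v\le26\Delta\|\z'\|^2$ for all $\z'\in\mathbb Z^N$ with $\|\z'\|_\infty\le Q^2$.

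Given any $\z\in\R^N$, obtain $\z'$ by rounding toward zero and truncating to $[-Q^2,Q^2]$. Then $\|\z'\|\le\|\z\|$ and $|z_a-z_a'|\le1+z_a^2/Q^2$ for each address $a$. Consequently
\[
\sum_{v,\cv}(\bv_{v,\cv}\T\z-2w_{v,\cv})^+\le26\Delta\|\z\|^2+\frac{2Q}{Q^2}\sum_{\text{slots }i}z_{\alpha(i)}^2\le\Big(26+\frac{4L}Q\Big)\Delta\|\z\|^2\le27\Delta\|\z\|^2 .
\]
For binary $\bxi$ this implies $\z\T\Bb\bxi\le2\w\T\bxi+27\Delta\|\z\|^2$. The choice $\z=\Bb\bxi/(54\Delta)$ gives a).

For b), fix $\uv\in\{-1,1\}^N$. In a block of length $Q$, each $\bv_{v,\cv}\T\uv$ is a sum $W$ of $Q$ independent signs, and Hoeffding's inequality gives
\[
\E(|W|-Q^{3/4})^+\le\int_{Q^{3/4}}^\infty2e^{-s^2/(2Q)}\,ds\le2Q^{1/4}e^{-\sqrt Q/2}\le\tfrac12Q^{-1/4}.
\]
So the sum of $(\bv_{v,\cv}\T\uv-Q^{3/4})^+$ over the columns of $\Bb_Q$ has mean at most $\frac12\Delta NQ^{-1/4}$, and each block contributes at most $2Q^2$. By Chernoff's bound, the sum exceeds $\Delta NQ^{-1/4}$ with probability at most $e^{-2N}$. Except with probability $2^Ne^{-2N}$, we therefore have $\uv\T\Bb_Q\bxi_Q\le Q^{3/4}\e\T\bxi_Q+\Delta NQ^{-1/4}$ for all $\uv$ and all binary $\bxi$. This is b).

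For c), reveal the addresses of $j$ fixed blocks one at a time. Each equals an earlier one with conditional probability at most $jQ/N$. With $j'\coloneqq\lceil3j/2\rceil$, the probability of at least $j'$ repeats is at most $\binom{jQ}{j'}(jQ/N)^{j'}\le(2jQ^2/N)^{3j/2}$. There are at most $\Delta N/2$ blocks, and $j\le N/Q^{20}$. So c) fails with probability at most
\[
\sum_j\Big(\frac{e\Delta N}{2j}\Big)^j\Big(\frac{2jQ^2}N\Big)^{3j/2}\le\sum_j\Big(4Q^8\sqrt{j/N}\Big)^j\le\sum_{j\ge1}(4/Q^2)^j<\frac1{10}.
\]
The four failure probabilities add up to less than one.
\end{proof}

\subsection{A pseudo-expectation that violates them}
Fix addresses and signs as in Proposition \ref{prop:Valid}. Say that $\z\in\{-1,1\}^N$ \textit{satisfies} a block $v$ of length $R$ if the word $(\sigma_iz_{\alpha(i)})_{i\in v}$ lies in $\HH_R$. Moments of degree $d$ cannot rule out that all blocks are satisfied at once. The argument is that of \cite{grigoriev,schoenebeck,tulsiani}, and we include it because our blocks have different lengths.

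\begin{prop}\label{prop:Pseudo}
There is a pseudo-expectation of degree $d$ in the $m$ binary variables $(\bze,\bxi)$, where $\bze\in\{0,1\}^N$, such that
\[
\pE\|\Bb\bxi\|^2\ge L^2\Delta^2N,\qquad\pE\,\w\T\bxi=L\Delta N,\qquad\pE\,(2\bze-\e)\T\Bb_Q\bxi_Q=\pE\,Q\e\T\bxi_Q=\Delta N .
\]
\end{prop}
\begin{proof}
Call a set $\lambda$ of slots a \textit{check} if, in every block, it contains an even number of slots and their labels in $\mathbb F_2^{\log R}$ sum to zero. Checks are closed under the symmetric difference $\oplus$. Those inside one block are exactly the parity checks of $\HH_R$. Let $\beta(\lambda)$ be the number of blocks that $\lambda$ meets, let $\partial\lambda$ be the set of addresses that occur in $\lambda$ an odd number of times, and let $\sigma(\lambda)\coloneqq\prod_{i\in\lambda}\sigma_i$.

Put $D\coloneqq dQ$. A check has at least $4\beta(\lambda)$ slots. If $\beta(\lambda)\le2D$, then by Proposition \ref{prop:Valid} c) at most $3\beta(\lambda)$ of them share their address with another slot of $\lambda$. Therefore
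\begin{align}\label{eqn:Expansion}
\beta(\lambda)\le2D\quad\Longrightarrow\quad\beta(\lambda)\le|\partial\lambda| .
\end{align}

We first define a functional on the monomials $z^S=\prod_{a\in S}z_a$ with $|S|\le D$. Call $S$ \textit{derived} if $S=\partial\lambda$ for a check with $\beta(\lambda)\le D$. In that case $\lambda$ is unique by \eqref{eqn:Expansion}, and we set $\pE z^S\coloneqq\sigma(\lambda)$. Otherwise we set $\pE z^S\coloneqq0$. Again by \eqref{eqn:Expansion}, the symmetric difference of two derived sets is derived whenever it has size at most $D$. It follows that
\begin{align}\label{eqn:Mult}
\pE z^{S\oplus S'}=\pE z^S\cdot\pE z^{S'}\qquad\text{if $S$ is derived and }|S'|,|S\oplus S'|\le D .
\end{align}
On sets of size at most $D/2$, the relation ``$S\oplus S'$ is derived'' is thus an equivalence relation. The moment matrix $(\pE z^{S\oplus S'})$ vanishes between different classes. On a class with representative $S_0$ its entries are $\pE z^{S\oplus S_0}\cdot\pE z^{S'\oplus S_0}$, by \eqref{eqn:Mult}. So it is positive semidefinite.

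Now substitute $\bze=(\z+\e)/2$, and let $\xi_{v,\cv}$ be the indicator of $(\sigma_iz_{\alpha(i)})_{i\in v}=\cv$. These are binary functions of $\z$ of degree at most $Q$. The substitution therefore yields a pseudo-expectation of degree $d$ in $(\bze,\bxi)$.

The indicator $\chi_v$ that $v$ is satisfied is the average of $\sigma(\lambda)z^{\partial\lambda}$ over the checks $\lambda\subseteq v$. Let $p$ be a function of the at most $2Q\le D$ variables addressed by two blocks $v,v'$. Then \eqref{eqn:Mult} gives $\pE p=\pE[p\chi_v\chi_{v'}]$, so we may evaluate $p$ as if both blocks were satisfied. For a satisfied block,
\[
\sum_\cv\xi_{v,\cv}=1\qquad\text{and}\qquad\sum_\cv\xi_{v,\cv}\bv_{v,\cv}=\sum_{i\in v}z_{\alpha(i)}\e_{\alpha(i)} .
\]
Each length accounts for $\Delta N$ slots, which gives the three equations. Expanding $\|\Bb\bxi\|^2$ into pairs of blocks shows that $\pE\|\Bb\bxi\|^2$ is the number of ordered pairs of slots with equal address. By the Cauchy--Schwarz inequality this is at least $(L\Delta N)^2/N$.
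\end{proof}

\section{Limits on the quality of conic tents}
\subsection{The moment hierarchy}
\begin{thm}\label{thm:Moment}
There are absolute constants $c,C>0$ such that for all sufficiently large $n$ and all even $d$ with $4\le d\le n/\log^{28}n$,
\[
c\log(n/d)\le\rho(\LL_d)\le C\log(n/d).
\]
\end{thm}
\begin{proof}
The upper bound follows from Theorem \ref{thm:MomentUpper}, since $\log n\le n/d$. For the lower bound, let $Q$ be the largest power of two with $dQ^{27}\le n$. Then $Q\ge\frac12(\log n)^{28/27}$, so Section \ref{sec:Hard} applies for large $n$, and $m\le n$. Extend the pseudo-expectation of Proposition \ref{prop:Pseudo} by setting the remaining variables to zero. Then \eqref{eqn:Principle} and Proposition \ref{prop:Valid} a) give $L^2\Delta^2N\le216\,\rho(\LL_d)\,L\Delta^2N$. Hence $\rho(\LL_d)\ge L/216$, and $L\ge\frac1{27}\log(n/d)-2$.
\end{proof}

\subsection{Arbitrary semidefinite descriptions}
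To pass from moment relaxations to all lifts, we use the quantitative form of the theorem of Lee, Raghavendra and Steurer. For $h\colon\{0,1\}^m\to\R_+$, let $\Mb^h_n$ be the matrix with entries $h(\y_S)$. Here $S$ ranges over the $m$-element subsets of $\irg1n$, $\y$ ranges over $\{0,1\}^n$, and $\y_S$ is the corresponding subvector. The \textit{psd rank} of this matrix is the least $s$ such that its entries can be written as $\mathsf P_S\bullet\Yb_\y$ with $\mathsf P_S,\Yb_\y\in\Sym^s_+$. In the next two statements, $\E$ is the average over $\{0,1\}^m$.

\begin{thm}[{\cite[Theorem 3.8]{lrs}}]\label{thm:LRS}
There is an absolute constant $c_0>0$ with the following property. Let $h\colon\{0,1\}^m\to[0,1]$ and $0<\varepsilon\le1$. Suppose that $\mu\colon\{0,1\}^m\to\R$ satisfies $\E\mu=1$, $\E[\mu p^2]\ge0$ whenever $\deg p\le d/2$, and $\E[\mu h]<-\varepsilon$. Then for $n\ge2m$ the psd rank of $\Mb^h_n$ is at least
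\[
\Big(\frac{c_0\,\varepsilon n}{dm^2\|\mu\|_\infty\log n}\Big)^{d/4}\Big(\frac\varepsilon{\|\mu\|_\infty}\Big)^{3/2}\sqrt{\E h}.
\]
\end{thm}

Applying this theorem costs a polynomial increase in the dimension. That changes a logarithmic ratio only by a constant factor, which is why our final bound is tight.

\begin{lem}\label{lem:Transfer}
Let $k\ge1$ be an integer, let $d\coloneqq12(k+2)$, let $n$ be sufficiently large, and let $d\le m\le n^{1/(24k+60)}$. Let $h\colon\{0,1\}^m\to[0,m^3]$ be a quadratic with $\pE h\le-2$ for some pseudo-expectation of degree $d$. Suppose that $\CC$ has a lift of size at most $n^k$, that $\phi\colon\{0,1\}^n\to\CC$ is a map, and that $\ell_S$ are affine functions with $\ell_S(\phi(\y))=h(\y_S)$ for all $S$ and $\y$. Then some $\ell_S$ takes a negative value on $\CC$.
\end{lem}
\begin{proof}
Suppose that all $\ell_S$ are nonnegative on $\CC=\Pi(\Sym^s_+\cap\mathcal A)$, where $s\le n^k$. We use the standard factorization argument \cite{gpt}. After passing to the smallest face of $\Sym^s_+$ that contains $\Sym^s_+\cap\mathcal A$, we may assume that $\mathcal A$ contains a positive definite matrix. Conic duality then gives $\ell_S(\Pi(\Yb))=t_S+\mathsf P_S\bullet\Yb$ on $\mathcal A$, with $t_S\ge0$ and $\mathsf P_S\in\Sym^s_+$. Choosing a preimage $\Yb_\y$ of each $\phi(\y)$ shows that $\Mb^h_n$ has psd rank at most $n^k+1$.

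On the other hand, let $\psi_I(\y)\coloneqq\prod_{i\in I}(1-2y_i)$ and $\mu\coloneqq\sum_{|I|\le d}(\pE\psi_I)\psi_I$. Then $\E[\mu p]=\pE p$ whenever $\deg p\le d$. Each $\psi_I$ is a product $\psi_{I_1}\psi_{I_2}$ with $|I_1|,|I_2|\le d/2$, and $\pE(\psi_{I_1}\pm\psi_{I_2})^2\ge0$ shows that $|\pE\psi_I|\le1$. Thus $\|\mu\|_\infty\le m^d$.

We apply Theorem \ref{thm:LRS} to $h/m^3$ with $\varepsilon=m^{-3}$. The mean of this nonnegative function is at least $\varepsilon/\|\mu\|_\infty$. Since $d\le m$ and $m^{d+6}\le\sqrt n$, the psd rank is at least
\[
\Big(\frac{c_0\,n}{m^{d+6}\log n}\Big)^{d/4}m^{-2(d+3)}\ge n^{d/12-1}=n^{k+1}
\]
for large $n$. This is a contradiction.
\end{proof}

We can now prove that Theorem \ref{thm:Upper} is best possible.

\begin{thm}\label{thm:Lifts}
Let $k\ge1$ be an integer and let $n$ be sufficiently large in terms of $k$. Every admissible set $\CC$ with a lift of size at most $n^k$ satisfies
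\[
\rho(\CC)\ge\frac{\log n}{10^6\,k}.
\]
In particular $\rho(\Mc)=\Theta(\log n)$, and no family of admissible sets with lifts of polynomial size improves on $\Mc$ by more than a constant factor.
\end{thm}
\begin{proof}
Let $d=12(k+2)$, and let $Q$ be the largest power of two with $dQ^{27}\le n^{1/(24k+60)}$. Since $27(24k+60)\le2268k$, for large $n$ we have $L\ge\log n/(2300k)\ge432$, and Section \ref{sec:Hard} applies. Define
\[
h(\bze,\bxi)\coloneqq\tfrac12L\Delta\,\w\T\bxi-\|\Bb\bxi\|^2 .
\]
Proposition \ref{prop:Valid} a) gives $0\le h\le\frac12L\Delta Qm\le m^3$, and Proposition \ref{prop:Pseudo} gives $\pE h\le-\frac12L^2\Delta^2N\le-2$.

Let $\phi(\y)\coloneqq(\y,\y\y\T)$. Let $\ell_S(\x,\Xb)$ be obtained from $h(\x_S)$ by replacing the products $x_ix_j$ in its quadratic part by $X_{ij}$. Suppose that $\rho(\CC)\le L/432$. Then \eqref{eqn:Principle}, applied to the inequality of Proposition \ref{prop:Valid} a) on the coordinates in $S$, shows that every $\ell_S$ is nonnegative on $\CC$. This contradicts Lemma \ref{lem:Transfer}. Hence $\rho(\CC)>L/432\ge\log n/(10^6k)$.

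The last statement follows from Theorem \ref{thm:Upper}, because $\Mc$ has a lift of size $O(n^2)$.
\end{proof}

\begin{rem}
The proofs of both lower bounds use only that $g_\CC\le\rho(\CC)\hat f$ for positive semidefinite quadratic forms $f$. The logarithmic loss therefore affects the value of the tent itself, and not only its distance from $f$.
\end{rem}

\subsection{Robust linear objectives}
We close by showing that the logarithmic guarantee does not extend to all convex objectives covered by \cite{gabl}. Let $\UU\coloneqq[-1,1]^n$, and for $\mathsf F\in\R^{n\times n}$ let
\[
f(\x)\coloneqq\max_{\uv\in\UU}\uv\T\mathsf F\x=\|\mathsf F\x\|_1 .
\]
After projecting out auxiliary variables, the conic tents of \cite{gabl} for such objectives take the form
\[
g(\x)=\sup_{\uv,\Psi}\left\{\mathsf F\T\bullet\Psi\colon(\uv,\x,\Psi)\in\CC\right\}.
\]
Here $\CC\subseteq\R^n\times[0,1]^n\times\R^{n\times n}$ is a convex set that contains $(\uv,\x,\x\uv\T)$ for all $\uv\in\UU$ and $\x\in\{0,1\}^n$.

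\begin{thm}\label{thm:Robust}
Let $k\ge1$ be an integer and let $n$ be sufficiently large in terms of $k$. If such a set $\CC$ has a lift of size at most $n^k$, then there are $\mathsf F$ and $\x\in[0,1]^n$ with $g(\x)>n^{1/(10^4k)}\hat f(\x)$.
\end{thm}
\begin{proof}
Choose $d$ and $Q$ as in the proof of Theorem \ref{thm:Lifts}, and define
\[
h(\bze,\bxi)\coloneqq Q\e\T\bxi_Q+\Delta N-4(2\bze-\e)\T\Bb_Q\bxi_Q .
\]
Since $Q^{1/4}\ge4$, Proposition \ref{prop:Valid} b) gives $0\le h\le2(Qm+\Delta N)\le m^3$. Proposition \ref{prop:Pseudo} gives $\pE h=-2\Delta N$.

For an $m$-element set $S$, let $S_1,S_2\subseteq S$ be the positions of $\bze$ and $\bxi_Q$. Let $\mathsf F_S$ have the block $\Bb_Q$ in rows $S_1$ and columns $S_2$, and zeros elsewhere. Put
\[
\phi(\y)\coloneqq\big(2\y-\e,\ \y,\ \y(2\y-\e)\T\big),\qquad\ell_S(\uv,\x,\Psi)\coloneqq Q\e\T\x_{S_2}+\Delta N-4\,\mathsf F_S\T\bullet\Psi ,
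\]
so that $\ell_S(\phi(\y))=h(\y_S)$. By Lemma \ref{lem:Transfer}, some $\ell_S$ is negative at a point $(\uv,\x,\Psi)\in\CC$. For $\mathsf F=\mathsf F_S$ we obtain
\[
4g(\x)>Q\e\T\x_{S_2}+\Delta N\ge Q^{1/4}\hat f(\x),
\]
where the second inequality is again Proposition \ref{prop:Valid} b). Finally, $Q\ge n^{1/(2300k)}$ implies $Q^{1/4}/4\ge n^{1/(10^4k)}$ for large $n$.
\end{proof}

\subsection*{Conclusion}
For convex quadratics over the cube, we have determined the order of the loss incurred by semidefinite concave tents. The McCormick inequalities reduce it from $n$ to $\Theta(\log n)$. Further constraints of polynomial total size gain at most a constant factor, and moments of degree $d$ give $\Theta(\log(n/d))$. Two questions remain open here. The first is whether the ratio stays logarithmic for all lifts of size $\exp(n^{1-\varepsilon})$, as Theorem \ref{thm:Moment} suggests; the recent methods of Kothari and Lin \cite{kl} may help with this. The second is whether Theorem \ref{thm:Robust} also holds for ellipsoidal uncertainty.

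\end{document}
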